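# Polynomial Time and Polynomial Rates in Clustering: a Denjoy–Carleman Dichotomy for Positive Semidefinite Similarities under Non-uniform ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearest neighbor clustering minimizes a large family of clustering objectives consistently and in polynomial time, but it divides the space into only $O(\log n)$ cells. This paper asks when polynomial time is compatible with a polynomial rate of convergence. Fix the number of clusters and an analytic positive semidefinite similarity on a cube, for example the Gaussian. We show that every Lipschitz objective of cluster sizes, volumes and within-cluster similarities which is monotone in the last of these can be minimized in polynomial time at the rate $n^{-1/2}$, uniformly over all distributions. Size constraints are allowed, with a tolerance of the same order. The output is a randomized clustering, and an ordinary partition if the distribution has a bounded density. The result extends to every quasianalytic Denjoy–Carleman class of similarities. Under the non-uniform exponential time hypothesis (ETH) it fails in every other Denjoy–Carleman class, already for the two-way normalized cut on an interval.

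## 1 General setup and notation

A clustering algorithm sees a sample, but its output is judged on the underlying distribution. Von Luxburg et al. (2007) and Bubeck and von Luxburg (2009) showed that this view makes hard objectives tractable. Searching through the labelings of $O(\log n)$ Voronoi cells takes polynomial time, and it is consistent for the normalized cut, the ratio cut and other objectives with constraints on the cluster sizes. Their error bounds contain an unspecified function of the distribution and give no polynomial rate.

For dense cut problems, $O(\varepsilon^{-2})$ points determine the optimal value up to $\varepsilon$ (Bender and Krauthgamer, 2026; Bei and Wu, 2026). However, the general approximation schemes take time exponential in a power of $1/\varepsilon$ (Arora et al., 1999; Frieze and Kannan, 1999), so in polynomial time they give a logarithmic rate. Polynomial algorithms are known for convex partition problems of fixed rank (Inaba et al., 1994; Borgwardt and Onn, 2015). An analytic similarity on $[0,1]^d$ can be truncated to rank $O(\log^d(1/\varepsilon))$, but enumeration then takes quasi-polynomial time. Guarantees for relaxations assume separated clusters (Ling and Strohmer, 2018) or give rates for the relaxed problem (Li et al., 2022). We make no assumption on the cluster structure.

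The space is $\mathcal X=[0,1]^d$. The dimension $d$, the number $K$ of clusters and the similarity $s$ are fixed. We always assume that $s$ is symmetric and positive semidefinite with $s(x,x)\le1$.

A *clustering* is a measurable map $f=(f_1,\dots,f_K)$ from $\mathcal X$ to the probability simplex, where $f_k(x)$ is the probability that $x$ receives label $k$. It is a *partition* if all $f_k$ take values in $\{0,1\}$. Randomization allows an atom of the distribution to be split. With $X,X'$ drawn independently from $P$, the notation is as follows.

| Symbol | Meaning |
|---|---|
| $\mathcal H$, $\Phi(x)=s(x,\cdot)$ | reproducing kernel Hilbert space of $s$ on $\mathcal X$, and its feature map |
| $m_k(f)=\mathbb E f_k(X)\Phi(X)$ | feature sum of cluster $k$ |
| $\mathrm{size}_k(f)=\mathbb E f_k(X)$ | its size |
| $\mathrm{vol}_k(f)=\mathbb E f_k(X)s(X,X')$ | its volume |
| $I_k(f)=\mathbb E f_k(X)f_k(X')s(X,X')$ | its within-cluster similarity, equal to $\lVert m_k(f)\rVert^2$ |
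| $\pi(f)=(\mathrm{size}_k,\mathrm{vol}_k,\sqrt{I_k})_{k\le K}$ | the profile of $f$ |

An objective has the form $Q(f)=F(\pi(f))$, and a constraint has the form $A(f)<0$ with $A(f)=G(\pi(f))$. Here $F$ and $G$ are real functions on $([0,1]\times[-1,1]\times[0,1])^K$. The main example is
$$\mathrm{Ncut}(f)=K-\sum_k \frac{I_k(f)}{\mathrm{vol}_k(f)},\qquad 0/0:=0 .$$

An *algorithm* is a randomized Turing machine which reads binary digits of the sample points. It can request values of $s$, $F$ or $G$ with accuracy $\delta$ at cost $1/\delta$, and it must work with any answers of that accuracy. It returns a clustering $f_n$ which can be evaluated in polynomial time.

To measure smoothness, let $M=(M_j)_{j\ge0}$ be a nondecreasing log-convex sequence with $M_0=1$. A smooth function $g$ on an open set belongs to the *Denjoy–Carleman class* $C\{M\}$ if there is a constant $B$ with
$$|\partial^\alpha g|\le B^{|\alpha|+1}\,|\alpha|!\,M_{|\alpha|}\quad\text{for all }\alpha .$$
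The class is called *quasianalytic* if
$$\sum_{j\ge1}\frac{M_{j-1}}{jM_j}=\infty .$$
The choice $M_j=1$ corresponds to analytic functions. A *similarity of class $C\{M\}$* is one which is positive semidefinite and in $C\{M\}$ on $U\times U$, for some open $U\supset\mathcal X$.

The lower bounds use the non-uniform exponential time hypothesis in the following form. It follows from the usual form for 3-SAT by the reductions of Impagliazzo et al. (2001).

**(ETH)** For some $c>0$, 3-colorability of graphs with $\nu$ vertices has no Boolean circuits of size $O(2^{c\nu})$.

## 2 Main results: polynomial rates in polynomial time

The first theorem gives general conditions under which both goals can be met.

**Theorem 1 (Rate $n^{-1/2}$ in polynomial time)** *Suppose that:*

1. *The feature map $\Phi$ is Lipschitz.*
2. *For every $j$, the set $\mathcal S_j$ of unit vectors of the form $\sum_{i=1}^j c_i\Phi(x_i)$, with $c_i\in\mathbb R$ and $x_i\in\mathcal X$, is relatively compact in $\mathcal H$.*
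3. *$F$ and $G$ are Lipschitz, and nonincreasing in each of the arguments $\sqrt{I_k}$.*

*Then there are a constant $C$ and a polynomial time algorithm with the following property. Let $P$ be any distribution on $\mathcal X$, and let $\tau>0$ be a rational number such that some clustering satisfies $A(f)\le-\tau$. Given $\tau$ and $n$ independent points from $P$, the algorithm returns a clustering $f_n$ such that, with probability at least $1-C/(n\tau^2)$,*
$$A(f_n)<0\qquad\text{and}\qquad Q(f_n)\le\inf\{Q(f):A(f)\le-\tau\}+\tau .$$
*If there is no constraint, then $\tau$ is not needed and*
$$\sup_P\Big(\mathbb E\,Q(f_n)-\inf_fQ(f)\Big)\le C/\sqrt n .$$
*For distributions with a density bounded by $D$, the output can be taken to be a partition, with $C$ depending also on $D$.*

Assumption (3) says that, for given sizes and volumes, more similarity inside a cluster is never penalized. Section 5.2 checks it for the usual objectives. The next theorem identifies the smoothness classes in which such a result is possible.

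**Theorem 2 (Dichotomy)** *Let $d\ge1$.*

*(a) If $C\{M\}$ is quasianalytic, then every similarity of class $C\{M\}$ satisfies Assumptions (1) and (2). If it is also bounded below by a positive constant, then for every fixed $K$ a polynomial time algorithm minimizes Ncut with expected excess $O(n^{-1/2})$, uniformly in $P$.*

*(b) Assume (ETH). If $C\{M\}$ is not quasianalytic, then there is a similarity $s\ge3/8$ of class $C\{M\}$ with the following property. For no $c>0$ does a polynomial time algorithm minimize Ncut with $K=2$ and expected excess $O(n^{-c})$, uniformly in $P$.*

*(c) Assume (ETH). For every integer $\alpha\ge1$ there are a constant $c_\alpha$ and a similarity $s\ge3/8$ of class $C^\alpha$ for which, in the setting of (b), even $O((\log n)^{-c_\alpha})$ is impossible.*

**Remark** *The exponent of the running time in Theorem 1 depends on $s$ and $K$. It comes from a compactness argument, and we give no explicit bound for it. Theorem 2 concerns classes of similarities: an individual similarity may be tractable without being quasianalytic. Part (c) shows that, under (ETH), no polynomial time method for general bounded similarities has a uniform rate faster than every power of $1/\log n$.*

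## 3 Proof of Theorem 1

We construct a class of polynomially many clusterings of the sample, select its best member, and extend that member to $\mathcal X$. Section 3.1 controls the passage between sample and distribution. Section 3.2, which is the main part, constructs the class.

### 3.1 Estimation error

Put $\tilde\Phi=(1,\Phi)$, so that $\|\tilde\Phi\|^2\le2$, and define
$$\mathbf m(f,P)=\big(\mathbb E f_k(X)\tilde\Phi(X)\big)_{k\le K}\in(\mathbb R\oplus\mathcal H)^K .$$
Since $\mathrm{vol}_k=\langle m_k,\sum_l m_l\rangle$, the profile is a Lipschitz function of $\mathbf m$. The set $Z(P)$ of all vectors $\mathbf m(f,P)$ is convex, with support function
$$h_P(g)=\mathbb E\max_k\langle g_k,\tilde\Phi(X)\rangle .$$
Let $P_n$ be the empirical distribution of $X_1,\dots,X_n$, and let $\delta_n$ be the Hausdorff distance between $Z(P)$ and $Z(P_n)$. The first lemma is a standard Rademacher estimate, in the manner of Biau et al. (2008).

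**Lemma 3** *We have $\mathbb E\delta_n^2\le(64K+2)/n$.*

*Proof.* By convexity, $\delta_n=\sup_{\|g\|\le1}|h_P(g)-h_{P_n}(g)|$. The maximum is 1-Lipschitz on $\mathbb R^K$. Symmetrization and the vector contraction inequality (Maurer, 2016) bound the expectation of each one-sided supremum by
$$\frac{2\sqrt2}{n}\,\mathbb E\sup_{\|g\|\le1}\sum_{i,k}\epsilon_{ik}\langle g_k,\tilde\Phi(X_i)\rangle\le4\sqrt{K/n},$$
where the $\epsilon_{ik}$ are independent signs. Both one-sided suprema are nonnegative, so $\mathbb E\delta_n\le8\sqrt{K/n}$. Replacing one point changes $\delta_n$ by at most $2\sqrt2/n$. Hence its variance is at most $2/n$. □

The extension step uses the approachability strategy of Blackwell (1956).

**Lemma 4 (Extension)** *Let $P$ be supported on a known grid of polynomial size, and let $\hat f$ be a clustering of $X_1,\dots,X_n$ computed from these points. From $n$ further points one can compute in polynomial time a clustering $f_n$ of the grid with*
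$$\mathbb E\|\mathbf m(f_n,P)-\mathbf m(\hat f,P_n)\|^2=O(K/n).$$

*Proof.* Condition on the first sample, write $\hat{\mathbf m}=\mathbf m(\hat f,P_n)$, and start with $g^0=0$. At step $t=1,\dots,n$, let $f^t$ be a partition which assigns to each grid point $x$ a label maximizing $\langle g^{t-1}_k,\tilde\Phi(x)\rangle$ up to an additive error of 1. With the next new point $X'_t$, put
$$\xi^t=\big(f^t_k(X'_t)\tilde\Phi(X'_t)\big)_{k},\qquad g^t=g^{t-1}+\hat{\mathbf m}-\xi^t .$$
The output is $f_n=\frac1n\sum_tf^t$. These steps need values of $s$ only to inverse polynomial accuracy.

Given the past, $\xi^t$ has mean $\mathbf m(f^t,P)$, and
$$\langle g^{t-1},\mathbf m(f^t,P)\rangle\ge h_P(g^{t-1})-1\ge\langle g^{t-1},\hat{\mathbf m}\rangle-\delta_n\|g^{t-1}\|-1 .$$
As $\|\hat{\mathbf m}-\xi^t\|^2\le8$, it follows that
$$\mathbb E\|g^t\|^2\le\mathbb E\|g^{t-1}\|^2+2\delta_n\mathbb E\|g^{t-1}\|+10 .$$
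Thus $b^2=\max_t\mathbb E\|g^t\|^2$ satisfies $b^2\le2n\delta_nb+10n$, and so $b\le2n\delta_n+\sqrt{10n}$. Finally,
$$\mathbf m(f_n,P)-\hat{\mathbf m}=-\frac{g^n}{n}-\frac1n\sum_t\big(\xi^t-\mathbf m(f^t,P)\big).$$
The last term is an average of martingale differences and has mean square at most $2/n$. Average over the first sample and apply Lemma 3. □

### 3.2 Approximation error

In this section the distribution has rational weights $p_1,\dots,p_N$ on rational points $x_1,\dots,x_N$. Our aim is an approximate Pareto set, in the spirit of Papadimitriou and Yannakakis (2000).

**Proposition 5 (A function class of polynomial size)** *Under Assumptions (1) and (2), for rational $0<\varepsilon\le1/2$ one can compute a list of clusterings, in time polynomial in $1/\varepsilon$ and the input length, with the following property. For every clustering $f^\circ$, some $f$ in the list satisfies, for all $k$,*
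$$|\mathrm{size}_k(f)-\mathrm{size}_k(f^\circ)|\le\varepsilon,\qquad|\mathrm{vol}_k(f)-\mathrm{vol}_k(f^\circ)|\le\varepsilon,\qquad I_k(f)\ge I_k(f^\circ)-\varepsilon .$$

The algorithm guesses the similarity of each cluster to a *constant* number of seed points. Suppose two different clusterings agree on these numbers. Then their difference must involve much cancellation, and undoing the cancellation yields a clustering which is better than their average. The next two lemmas make this precise.

**Lemma 6 (Undoing cancellation)** *For every integer $J\ge1$ and every $L>0$ there are rational seeds $z_1,\dots,z_R\in\mathcal X$ with the following property. Let $\Pi$ be the orthogonal projection onto the span of $\Phi(z_1),\dots,\Phi(z_R)$. Let $N$ be arbitrary, and let $v_1,\dots,v_N$ be scalar multiples of feature vectors whose sum $\Delta$ satisfies $\|\Pi\Delta\|\le\|\Delta\|/2$. Then every subspace $T\subset\mathbb R^N$ of codimension at most $J$ contains a vector $t\in[-1,1]^N$ with*
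$$\Big\|\sum_it_iv_i\Big\|\ge L\|\Delta\| .$$

*Proof.* A normalized nonzero wedge product of $J+1$ features is the wedge product of $J+1$ orthonormal vectors from $\mathcal S_{J+1}$. By Assumption (2), these products and their negatives can be divided into finitely many sets of diameter at most 1. Let $N_0$ be the number of these sets, and put
$$\eta=\min\Big\{\frac14,\ \frac1{16LN_0(J+1)^{3/2}}\Big\}.$$
The features of rational points span a dense subspace of $\mathcal H$. By Assumption (2) we can therefore choose the seeds so that
$$\|u-\Pi u\|\le\eta\|u\|\quad\text{for every linear combination $u$ of $J+1$ features.}\tag{1}$$

We may assume $\Delta\ne0$. Define
$$D=\min_{|S|\le J}\ \sum_{i=1}^N\operatorname{dist}\big(v_i,\operatorname{span}(v_j:j\in S)\big).$$

*Step 1: $D$ is large.* Take a minimizing set $S$, and let $r_i$ be the component of $v_i$ orthogonal to the corresponding span. The vector $u=\Delta-\sum_ir_i$ lies in this span, and $\|u\|\le\|\Delta\|+D$. Inequality (1) applies to $u$ and to each $r_i$. Hence
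$$\|\Delta\|/2\le\|\Delta-\Pi\Delta\|\le\eta(\|\Delta\|+2D),$$
which gives $D\ge\|\Delta\|/(8\eta)$.

*Step 2: the sums $\sum t_iv_i$ are large in $J+1$ directions.* Write $v_S=\bigwedge_{i\in S}v_i$ and $V_j=\sum_{|S|=j}\|v_S\|$. Since $D>0$ we have $V_J>0$, and
$$(J+1)V_{J+1}=\sum_{|S|=J}\|v_S\|\sum_i\operatorname{dist}\big(v_i,\operatorname{span}(v_j:j\in S)\big)\ge DV_J .$$
One of the $N_0$ sets accounts for at least $V_{J+1}/N_0$ of the sum $V_{J+1}$. Choose a member $\omega$ of this set, and let $E$ be the $(J+1)$-dimensional subspace which $\omega$ represents. Unit vectors at distance at most 1 have inner product at least $1/2$, so
$$\sum_{|S|=J+1}|\langle\omega,v_S\rangle|\ge\frac{V_{J+1}}{2N_0}.$$
Let $e\in E$ be any unit vector, and complete it to an orthonormal basis of $E$. Expanding the determinant $\langle\omega,v_S\rangle$ along the row of $e$ gives
$$|\langle\omega,v_S\rangle|\le\sum_{i\in S}|\langle e,v_i\rangle|\,\|v_{S\setminus\{i\}}\| .$$
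Summing over $S$, we obtain
$$\sum_i|\langle e,v_i\rangle|\ge\frac{V_{J+1}}{2N_0V_J}\ge\rho:=\frac D{2N_0(J+1)} .$$
The left side is the support function of the projection of $\{\sum t_iv_i:t\in[-1,1]^N\}$ onto $E$. This projection therefore contains the ball of radius $\rho$.

*Step 3: meeting the constraints.* Let $e_0,\dots,e_J$ be an orthonormal basis of $E$. Choose $t^j\in[-1,1]^N$ such that $\sum_it^j_iv_i$ projects to $\rho e_j$. Some combination $t=\sum_jc_jt^j$ with $\sum_j|c_j|=1$ lies in $T$. It belongs to $[-1,1]^N$, and
$$\Big\|\sum_it_iv_i\Big\|\ge\frac\rho{\sqrt{J+1}}\ge L\|\Delta\| .\qquad\square$$

From now on the seeds and $\Pi$ are those of Lemma 6 for $J=3K$ and $L=20K^2$. They depend only on $s$ and $K$.

**Lemma 7 (Recombining two clusterings)** *Let $f,f'$ be clusterings, put $\Delta_k=m_k(f)-m_k(f')$, and fix any $2K$ linear functionals of a clustering. There is a clustering $f''$ on which these functionals have the same values as on $\bar f=(f+f')/2$, and such that for every $k$*
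$$I_k(f'')\ge\frac{I_k(f)+I_k(f')}2+\begin{cases}24\|\Delta_k\|^2&\text{if }\|\Pi\Delta_k\|\le\|\Delta_k\|/2,\\-\|\Delta_k\|^2/4&\text{otherwise.}\end{cases}$$

*Proof.* For $t\in[-1,1]^N$ define the clustering
$$f^t(x_i)=\bar f(x_i)+\tfrac12t_i\big(f(x_i)-f'(x_i)\big).$$
Then $m_k(f^t)=m_k(\bar f)+\frac12w_k(t)$, where
$$w_k(t)=\sum_it_i\,p_i\big(f_k(x_i)-f'_k(x_i)\big)\Phi(x_i).$$
Let $T$ be the subspace of those $t$ which preserve the given functionals and satisfy $\langle m_k(\bar f),w_k(t)\rangle=0$ for all $k$. Its codimension is at most $3K$. For $t\in T$,
$$I_k(f^t)=\frac{I_k(f)+I_k(f')}2-\frac{\|\Delta_k\|^2}4+\frac{\|w_k(t)\|^2}4 .\tag{2}$$

Consider the indices $k$ of the first case with $\Delta_k\ne0$. For each of them, Lemma 6 gives $t^k\in T\cap[-1,1]^N$ with $\|w_k(t^k)\|\ge20K^2\|\Delta_k\|$. Put $t=\frac1K\sum_kc_kt^k$, with independent $c_k$ uniform on $[-1,1]$.

Given the other coefficients, the event $\|w_k(t)\|<10\|\Delta_k\|$ confines $c_k$ to an interval of length at most $1/K$. So it has probability at most $1/(2K)$. Some choice of coefficients avoids all these events, and (2) proves the lemma with $f''=f^t$. □

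*Proof of Proposition 5.* Fix $f^\circ$. We describe a polynomial time computation which finds a suitable $f$ when it is supplied with $O(\log(1/\varepsilon))$ correct bits. The algorithm tries all values of these bits, abandons a run if one of its linear programs is infeasible, and lists every clustering it obtains. Guessing statistics and then solving a linear program goes back to Arora et al. (1999). The iteration below is a constrained form of Lloyd's iteration for $K$-means.

*The target.* Sizes and volumes are linear in $f$. Round the degrees $\sum_jp_js(x_i,x_j)$ to accuracy $\varepsilon/10$, and guess the sizes and the rounded volumes of $f^\circ$ to the same accuracy. This gives a rational polytope $\mathcal C$ of clusterings, defined by bounds on $2K$ linear functionals. It contains $f^\circ$, and all its members satisfy the first two inequalities of the proposition.

Put $u_k(f)=I_k(f)-I_k(f^\circ)+\varepsilon/2$. Let $f^*$ maximize $\prod_ku_k(f)$ over those $f\in\mathcal C$ with all $u_k(f)\ge0$. The maximum is at least $(\varepsilon/2)^K$ and each factor is at most 2. Hence
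$$u_k(f^*)\ge u_0:=(\varepsilon/4)^K .$$
Write $m_k^*=m_k(f^*)$ and $I_k^*=I_k(f^*)$, and set
$$\lambda=\frac{u_0}{2K},\qquad\tau_j=\frac{\varepsilon\lambda^j}4\quad(0\le j\le K),\qquad\theta=\frac{\tau_K}4 .$$
Guess the $K(R+1)$ numbers $I_k^*$ and $\langle m_k^*,\Phi(z_j)\rangle$ to accuracy $c\theta$, where $c>0$ is a small constant depending on the seeds. This takes $O(\log(1/\varepsilon))$ bits.

*The iteration.* We maintain vectors $y_k\in\mathcal H$ and numbers $e_k\ge\theta$ with
$$\|y_k-m_k^*\|^2\le e_k .$$
Initially $y_k=0$ and $e_k=1$. In each round we find $f\in\mathcal C$ such that, for all $k$,
$$2\langle y_k,m_k(f)\rangle-\|y_k\|^2\ge I_k^*-e_k-\theta,\qquad\|\Pi(m_k(f)-m_k^*)\|^2\le\theta/4 .\tag{3}$$

A linear program does this. The first inequality is linear in $f$, and $f^*$ satisfies it with slack at least $\theta$. The second follows once the inner products $\langle m_k(f),\Phi(z_j)\rangle$ are within $O(c\theta)$ of the guessed values, because the seeds are fixed. So we may round all inner products to accuracy $c\theta$ and choose the right hand sides so that $f^*$ is feasible and every feasible point satisfies (3).

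Write $\Delta_k=m_k(f)-m_k^*$. From (3) and $\|m\|^2\ge2\langle y,m\rangle-\|y\|^2$ we get
$$I_k(f)\ge I_k^*-2e_k .\tag{4}$$
If all $e_k\le\varepsilon/4$, then $I_k(f)\ge I_k(f^\circ)-\varepsilon$ for all $k$, and we are done. Otherwise we claim that
$$\text{some $k$ satisfies }e_k\ge4\theta\text{ and }\|\Delta_k\|^2\le e_k/4 .\tag{5}$$
Given the claim, guess this $k$, replace $y_k$ by $m_k(f)$, and divide $e_k$ by 4. There are at most $K\log_4(1/\theta)$ such updates, each costing $O(1)$ bits. It only remains to prove (5).

*Proof of the claim.* At least one $e_k$ exceeds $\tau_0$. So one of the $K$ intervals $(\tau_{j+1},\tau_j]$, $0\le j<K$, contains none of the $e_k$. Fix such a $j$. Call $k$ *large* if $e_k>\tau_j$, and *small* if $e_k\le\lambda\tau_j$. A large index exists, and every large index has $e_k\ge4\theta$.

Suppose that (5) fails. Apply Lemma 7 to $f$ and $f^*$ with the functionals defining $\mathcal C$. This gives $f''\in\mathcal C$.

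For large $k$ we have $\|\Delta_k\|^2>e_k/4\ge\theta$. By (3) the first case of Lemma 7 applies, and (4) gives
$$I_k(f'')\ge I_k^*-e_k+6e_k\ge I_k^*+5\tau_j .$$
Thus $u_k(f'')\ge(1+2\tau_j)\,u_k(f^*)$.

For small $k$, either the first case applies or $\|\Delta_k\|^2<\theta\le e_k$. In both situations
$$I_k(f'')\ge I_k^*-2e_k\ge I_k^*-u_0\tau_j/K .$$
Thus $u_k(f'')\ge(1-\tau_j/K)\,u_k(f^*)>0$.

Passing from $f^*$ to $f''$ therefore multiplies $\prod_ku_k$ by at least $(1+2\tau_j)(1-\tau_j)>1$. This contradicts the choice of $f^*$. □

### 3.3 Rate of convergence

We now prove Theorem 1. At the cost of changing constants, we may use $2n$ sample points.

Divide $\mathcal X$ into $n^d$ equal cubes and move every point to the center of its cube. By Assumption (1), this changes $\mathbf m(f,P)$ by $O(1/n)$ for every $f$ which is constant on the cubes. Replacing an arbitrary $f$ by its conditional averages on the cubes also changes $\mathbf m(f,P)$ by $O(1/n)$. So we may work on the grid of centers.

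Apply Proposition 5 to $P_n$ with $\varepsilon=1/n$. For each member of the list, compute the empirical values of $Q$ and $A$ to accuracy $1/n$. Among the members whose computed constraint value is at most $-\tau/2$, let $\hat f$ have the least computed objective. If there is no such member, choose any. Let $f_n$ be the extension from Lemma 4. For a sufficiently large constant $C_0$, put
$$\zeta=C_0\big(\delta_n+\|\mathbf m(f_n,P)-\mathbf m(\hat f,P_n)\|+n^{-1/2}\big).$$
Lemmas 3 and 4 give $\mathbb E\zeta^2=O(1/n)$, uniformly in $P$.

Let $f$ be any clustering. Some clustering $f^\circ$ of the sample has an empirical profile within $O(\delta_n+1/n)$ of $\pi(f)$. The list contains a member which matches the sizes and volumes of $f^\circ$ up to $1/n$ and loses at most $n^{-1/2}$ in each $\sqrt{I_k}$. By Assumption (3), its computed values are at most $Q(f)+\zeta/2$ and $A(f)+\zeta/2$. Moreover, $Q(f_n)$ and $A(f_n)$ are within $\zeta/2$ of the computed values for $\hat f$.

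Consequently, if $\zeta<\tau$ and $A(f)\le-\tau$, then $A(f_n)<0$ and $Q(f_n)\le Q(f)+\zeta$. Markov's inequality for $\zeta^2$ gives the first statement. Without a constraint we select from the whole list, so $Q(f_n)\le\inf Q+\zeta$ always holds. This gives the second statement.

Finally, suppose that $P$ has a density bounded by $D$. Give each cube one label, drawn independently according to $f_n$. The mean squared change in $\mathbf m(f_n,P)$ is at most $2\sum_{\text{cubes}}P(\text{cube})^2\le2D/n$. The same argument therefore applies to this partition. □

## 4 Proof of the lower bounds in Theorem 2

We build one similarity which encodes all instances of the following problem. There are $q\ge2$ variables with values in $\{1,\dots,N\}$, and a set of allowed pairs of values for each pair of variables. The question is whether some assignment uses only allowed pairs. The similarity has one piece for each $q$, and the instance is specified by the distribution. It suffices to treat $d=1$, since $s$ can ignore the other coordinates.

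### 4.1 A quadratic program

Coding pairs by sums of integers is a familiar device in parameterized reductions; compare Abboud et al. (2014). Number the $qN$ pairs (variable, value) by $k=1,\dots,qN$, and give pair $k$ the code $k+4qNk^2$. A sum of two codes determines $k+k'$ and $k^2+k'^2$, and hence $\{k,k'\}$. All codes and all such sums are at most $T=10(qN)^3$.

Let $\mathcal I$ consist of the $q$ variables and their $\binom q2$ pairs, and put $p=|\mathcal I|\le q^2$. For a variable $j$, let $Z_j$ be its set of codes. For a pair $jl$, let $Z_{jl}$ be the set of sums of the codes of its allowed pairs of values. Define $(BS)_{jl}=S_{jl}-S_j-S_l$. The instance is satisfiable exactly when $BS=0$ has a solution with $S_i\in Z_i$ for all $i\in\mathcal I$.

Since $\|B\|^2\le3\binom q2$, the matrix $W=2q^2\,\mathrm{Id}-B^\top B$ is positive semidefinite. Choose vectors $v_i\in\ell^2$ with Gram matrix $W$, all orthogonal to a unit vector $e_0$. They depend only on $q$, and $\|v_i\|^2\le2q^2$.

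Let $g_i$ be the piecewise linear function on $[-T,T]$ with value $-2q^2k^2+1_{Z_i}(k)$ at each integer $k$. Its slopes $\gamma_{i,1},\dots,\gamma_{i,2T}$ are strictly decreasing. Define
$$\Gamma(S)=S^\top WS+\sum_ig_i(S_i),\qquad S\in[-T,T]^{\mathcal I}.$$

**Lemma 8** *If the instance is satisfiable, then $\Gamma(S)=p$ for some integer vector $S$. Otherwise $\Gamma\le p-1/20$ everywhere.*

*Proof.* Let $\iota_i$ be the linear interpolation of $1_{Z_i}$ between the integers, and let $u_i$ be the fractional part of $S_i$. Then
$$\Gamma(S)=-\|BS\|^2+\sum_i\big(\iota_i(S_i)-2q^2u_i(1-u_i)\big).$$
This proves the first statement. If $\Gamma(S)>p-1/20$, then every summand exceeds $19/20$. So every $S_i$ is within $1/80$ of an integer $S_i'\in Z_i$. Also $\|BS\|^2<1/20$. The entries of $BS'$ are then integers of absolute value less than 1, so $BS'=0$. □

### 4.2 The similarity and the distributions

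Let $\chi$ be smooth, supported in $(-1,1)$, and equal to 1 on $[-1/2,1/2]$. For each $q$, divide $(1/(q+1),1/q)$ into $2p+1$ equal intervals of half-length $\ell_q\ge q^{-4}/12$. Assign one interval to each vector $v$ in the list $0,\pm v_i$, and let $x_v$ be its center. Define
$$\varphi(x_v+\ell_qt)=\kappa_q\,\chi(t)\,(v+te_0),\qquad|t|<1,$$
and $\varphi=0$ elsewhere on $\mathbb R$. The amplitudes $\kappa_q>0$ will be chosen below, always with $\|\varphi\|\le1/2$. Then
$$s(x,y)=\tfrac12\big(1+\langle\varphi(x),\varphi(y)\rangle\big)$$
is positive semidefinite and takes values in $[3/8,5/8]$.

**Lemma 9 (Encoding an instance)** *There is an absolute constant $c_0$ with the following property. From an instance one can compute, in time polynomial in $qN$, a finitely supported rational distribution $P$ and rational numbers $E_0,E_1$ with $E_0-E_1\ge(qN)^{-c_0}$, such that for $K=2$:*

- *if the instance is satisfiable, some partition has $\mathrm{Ncut}\le1-\kappa_q^2E_0$;*
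- *otherwise every clustering has $\mathrm{Ncut}\ge1-\kappa_q^2E_1$.*

*Proof.* For $x\in[-1,1]^{\mathcal I\times\{1,\dots,2T\}}$ put
$$S_i=\tfrac12\sum_kx_{ik},\qquad Y=\tfrac12\sum_{i,k}\gamma_{i,k}x_{ik},\qquad\Gamma_0=\tfrac12\sum_i\big(g_i(T)+g_i(-T)\big).$$
For given $S$, the value $Y$ is largest when the entries with the largest slopes are raised first. Hence
$$S^\top WS+Y\le\Gamma(S)-\Gamma_0,\tag{6}$$
and for integer $S$ equality is attained by a vector $x$ with entries $\pm1$.

Let $\Lambda$ be a power of $qN$, with an absolute exponent, which exceeds $1000$, $4Tp$, $2q^2+1$, $|p-\Gamma_0|+1$, all $|\gamma_{i,k}|$ and all possible values of $|Y|$. Put
$$w=\Lambda^{-8},\qquad h=\Lambda^{-2},\qquad\mu=4Tpw\le\Lambda w .$$
We specify the atoms of $P$ by their values of $\varphi/\kappa_q$:

- two heavy atoms at $\pm he_0/(1-\mu)$, each of mass $(1-\mu)/2$;
- for each $(i,k)$, two light atoms at $\pm(v_i+2w\gamma_{i,k}e_0/h)$, each of mass $w$.

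These values are attained at distinct rational points with $|t|\le1/2$. Set
$$E_0=h^2+16w^2(p-\Gamma_0),\qquad E_1=E_0-w^2/2 .$$
Then $0.9h^2\le E_1\le1.1h^2$.

For a clustering $f$, write $\sigma=f_1-f_2$ and $b=\mathbb E\sigma(X)$. Since $\mathbb E\varphi(X)=0$, we have $\mathrm{vol}_k=\mathrm{size}_k/2$, and a direct calculation gives
$$\mathrm{Ncut}(f)=1-\kappa_q^2\frac{\|u\|^2}{1-b^2},\qquad u=\mathbb E\sigma(X)\varphi(X)/\kappa_q .\tag{7}$$
If $|b|=1$ the fraction is 0, so assume $|b|<1$. Let $x_0$ and $x_{ik}$ be half the differences of $\sigma$ across the heavy pair and the light pairs. Exchanging the labels if necessary, assume $x_0\ge0$, and put $y=1-x_0$. Then
$$\|u\|^2=h^2x_0^2+16w^2(S^\top WS+x_0Y)+64w^4Y^2/h^2,\qquad|b|\le1-(1-\mu)x_0\le y+\mu .$$

If the instance is satisfiable, take $x_0=1$ and the signs which give equality in (6) with $\Gamma(S)=p$. This is a partition with $b=0$ and $\|u\|^2\ge E_0$.

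Now let the instance be unsatisfiable. Suppose first that $y\le1/2$. Then $x_0^2\le1-1.5y$, so (6) and Lemma 8 give
$$\|u\|^2\le E_0-0.8w^2-1.5h^2y+16w^2\Lambda y+64\Lambda^{-10}w^2\le E_0-0.7w^2-h^2y .$$
On the other hand, $b^2\le0.6y+\mu^2$ and $h^2\mu^2\le\Lambda^{-2}w^2$. Hence
$$E_1(1-b^2)\ge E_0-0.6w^2-h^2y\ge\|u\|^2 .$$

Suppose next that $y>1/2$. As $1-b^2\ge(1-\mu)x_0$, the heavy atoms contribute to $u$ a vector of norm $hx_0\le0.8h\sqrt{1-b^2}$. The features of the light atoms sum to zero, so $\sigma$ can be replaced by $\sigma-b$ in their contribution. By the Cauchy–Schwarz inequality this contribution has norm at most $\sqrt{\mu\Lambda(1-b^2)}\le0.1h\sqrt{1-b^2}$. Therefore $\|u\|^2/(1-b^2)\le0.81h^2\le E_1$. □

### 4.3 Choice of the amplitudes

Suppose a polynomial time algorithm has expected excess at most $\kappa_q^2(qN)^{-c_0}/4$ at sample size $n$, for all $P$. Run it on a sample from the distribution of Lemma 9. Compute the fraction in (7) for its output, and accept if the fraction exceeds $E_1$. An unsatisfiable instance is never accepted. By Markov's inequality, a satisfiable one is accepted with probability at least $3/4$.

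This procedure can be carried out by a randomized circuit of size $(nqN)^{O(1)}$, with an exponent independent of $q$ and $N$. Indeed, $s$ will be Lipschitz, so all requests for its values can be answered from a hard-wired table of polynomial size.

To decide 3-colorability, split the $\nu$ vertices into $q$ groups, as in Chen et al. (2006). The values of a variable are the $N=3^{\lceil\nu/q\rceil}$ colorings of its group, padded with isolated vertices if necessary. A pair of values is allowed if it colors the union of the two groups properly. Repeating the procedure $O(\nu^2)$ times and fixing the random bits gives a deterministic circuit which is correct on all graphs with $\nu$ vertices.

*Proof of Theorem 2(b).* Since $\sum_jM_{j-1}/(jM_j)<\infty$, there are positive numbers $\beta_j\to\infty$ such that $a_j=\beta_jM_{j-1}/(jM_j)$ satisfies $\sum_ja_j\le1/4$. Let $\chi$ be the convolution of $1_{[-3/4,3/4]}$ with the uniform densities on all the intervals $[-a_j/2,a_j/2]$. This classical construction (Hörmander, 1990, Section 1.3) gives
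$$|\chi^{(j)}|\le\frac{2^j}{a_1\cdots a_j}=\frac{2^j\,j!\,M_j}{\beta_1\cdots\beta_j}.$$
For each $q$, the quantity $\ell_q^{-j}\|\chi^{(j)}\|_\infty/(j!M_j)$ is therefore bounded in $j$. So we can choose $\kappa_q>0$ such that $\|\varphi^{(j)}\|\le j!M_j/q$ on the $q$-th piece for all $j\ge0$. The pieces have disjoint supports, so their sum converges in every $C^j$. Log-convexity gives $i!M_i\,j!M_j\le(i+j)!M_{i+j}$, and hence $s$ is of class $C\{M\}$.

Suppose the excess were $O(n^{-c})$. For fixed $q$ the amplitude $\kappa_q$ is a constant, so a sample size $n=O_q(N^{c_0/c})$ suffices. We obtain circuits for 3-colorability of size $O_q(\nu^{c_1}3^{c_1\nu/q})$, with $c_1$ independent of $q$. For large $q$ this contradicts (ETH). □

*Proof of Theorem 2(c).* Take any smooth $\chi$ as in Section 4.2, and let $\kappa_q$ be a small constant times $q^{-4\alpha-2}$. The $q$-th piece has $C^\alpha$ norm $O(1/q)$, so $s$ is of class $C^\alpha$. Use $q=\nu$ and $N=3$. For large $\nu$, the excess which the reduction tolerates is at least $\nu^{-c_2}$, where $c_2$ depends only on $\alpha$. A rate $O((\log n)^{-2c_2})$ would reach it with $n=\exp(O(\sqrt\nu))$, contradicting (ETH). □

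## 5 Applications

It remains to verify the assumptions of Theorem 1 for concrete similarities and objectives.

### 5.1 Analytic and quasianalytic similarities

We use two published results.

- If $C\{M\}$ is quasianalytic, then the restrictions of its functions to compact boxes inside their domains, in any number of variables, are definable in one o-minimal expansion of the real field (Rolin et al., 2003).
- In such a structure, definable maps do not increase dimension, and a definable set has the same dimension as its closure (van den Dries, 1998, Chapter 4). In particular, a definable map from a subset of $\mathbb R^r$ to $\mathbb R^{r+1}$ cannot have a dense image.

**Lemma 10 (Assumptions (1) and (2) for quasianalytic similarities)** *Every similarity of a quasianalytic class $C\{M\}$ satisfies Assumptions (1) and (2).*

*Proof.* We have $\|\Phi(x)-\Phi(y)\|^2=s(x,x)-2s(x,y)+s(y,y)=O(\|x-y\|^2)$, which is Assumption (1).

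Every $g\in\mathcal H$ extends to a function of the same norm in the reproducing kernel Hilbert space on $U$. The extension is smooth and satisfies
$$|\partial^\alpha g(x)|^2\le\|g\|^2\,(\partial_1^\alpha\partial_2^\alpha s)(x,x)$$
(Steinwart and Christmann, 2008, Corollary 4.36). Since $(2j)!\le4^j(j!)^2$, it belongs to $C\{M'\}$ with $M'_j=\sqrt{M_{2j}}$. This sequence is nondecreasing and log-convex, and $M'_{j-1}/M'_j\ge M_{2j-1}/M_{2j}$. The terms of the divergent series $\sum M_{j-1}/(jM_j)$ decrease, so its even terms also have an infinite sum. Thus $C\{M'\}$ is quasianalytic, and all functions in $\mathcal H$ are definable in one o-minimal structure.

Fix $j$ and put $r=j(d+1)$. For $\xi=(c_1,x_1,\dots,c_j,x_j)$ write $\Psi(\xi)=\sum_ic_i\Phi(x_i)$. For every $g\in\mathcal H$, the function $\langle g,\Psi(\xi)\rangle=\sum_ic_ig(x_i)$ is definable.

Suppose that $\mathcal S_j$ is not relatively compact. Then there are unit vectors $u_t=\Psi(\xi_t)$ which converge weakly to some $u$ with $\|u\|<1$. Let $u'_t$ be the projection of $u_t$ onto $\mathcal H_0=u^\perp$. Then $\|u'_t\|^2\to1-\|u\|^2>0$, and $\langle g,u_t\rangle\to0$ for all $g\in\mathcal H_0$.

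For an open ball $O\subset\mathbb R^{r+1}$, let $\mathcal G_O$ be the set of tuples $(g_0,\dots,g_{r+1})\in\mathcal H_0^{r+2}$ such that, for some $t$,
$$\langle g_0,u_t\rangle\ne0\qquad\text{and}\qquad\Big(\frac{\langle g_i,u_t\rangle}{\langle g_0,u_t\rangle}\Big)_{i=1}^{r+1}\in O .$$
This set is open. To see that it is dense, take any tuple, choose $(b_1,\dots,b_{r+1})\in O$, and put $b_0=1$. The vectors
$$g_i+\big(b_i/t-\langle g_i,u_t\rangle\big)\frac{u'_t}{\|u'_t\|^2}$$
have inner products $b_i/t$ with $u_t$. They form a tuple in $\mathcal G_O$, and they converge to $g_i$ as $t\to\infty$.

By Baire's theorem, one tuple belongs to $\mathcal G_O$ for all balls with rational center and radius. For this tuple, the definable map
$$\xi\mapsto\Big(\frac{\langle g_i,\Psi(\xi)\rangle}{\langle g_0,\Psi(\xi)\rangle}\Big)_{i=1}^{r+1}$$
has a domain in $\mathbb R^r$ and a dense image in $\mathbb R^{r+1}$. This is impossible. □

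The lemma covers the Gaussian and Cauchy similarities of any fixed bandwidth, as well as polynomial kernels.

*Proof of Theorem 2(a).* By Lemma 10, only Assumption (3) for Ncut remains. If $s\ge s_0>0$, then $\sqrt{I_k}\le\mathrm{size}_k\le\mathrm{vol}_k/s_0$. Hence $I_k/\mathrm{vol}_k=\psi(\sqrt{I_k},\mathrm{vol}_k)$, where $\psi(\rho,v)=\min(\rho,v/s_0)^2/v$ for $v>0$ and $\psi(\rho,v)=0$ for $v\le0$. On $\rho\ge0$ this function is Lipschitz and nondecreasing in $\rho$. Theorem 1 applies. □

### 5.2 Objective functions with size constraints

The first four rows of the table are the objectives and constraints studied by von Luxburg et al. (2007), with a fixed threshold $a>0$. The $K$-means objective is written in kernel form; the usual one is a multiple of the case $s(x,y)=\langle x,y\rangle/d$.

| Objective | $Q(f)$ | Constraint for all $k$ |
|---|---|---|
| Normalized cut | $\sum_k(1-I_k/\mathrm{vol}_k)$ | $\mathrm{vol}_k>a$ |
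| Ratio cut | $\sum_k(\mathrm{vol}_k-I_k)/\mathrm{size}_k$ | $\mathrm{size}_k>a$ |
| Between/within ratio | $\sum_k(\mathrm{vol}_k/I_k-1)$ | $I_k>a$ |
| $K$-means | $\mathbb Es(X,X)-\sum_kI_k/\mathrm{size}_k$ | $\mathrm{size}_k>a$ |
| Largest conductance | $\max_k(1-I_k/\mathrm{vol}_k)$ | $\mathrm{vol}_k>a$ |

**Corollary 11 (Rate of convergence with size constraints)** *Let $s\ge0$ be a similarity of a quasianalytic class. Fix a row of the table and $0<\delta<1$. There is a polynomial time algorithm such that, for every $P$, every clustering $f^*$ satisfying the constraint, and all sufficiently large $n$, the following holds with probability at least $1-\delta$: the output $f_n$ satisfies the constraint, and*
$$Q(f_n)\le Q(f^*)+\frac C{\sqrt{\delta n}} .$$
*The constant $C$ does not depend on $P$, $f^*$ or $\delta$. For densities bounded by $D$, the output can be taken to be a partition, with $C$ depending on $D$.*

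*Proof.* Drop the term $\mathbb Es(X,X)$, which does not depend on $f$. Replace each denominator by its maximum with $a$, and each volume in a numerator by its positive part. This leaves the remaining terms unchanged on clusterings which satisfy the constraint. Let $A(f)$ be the maximum over $k$ of $a$ minus the constrained quantity. The resulting functions $F$ and $G$ satisfy Assumption (3).

Apply Lemma 10 and Theorem 1, with $\tau$ a rational number of order $1/\sqrt{\delta n}$ large enough to make the failure probability at most $\delta$. Since $A(f^*)<0$, we have $A(f^*)\le-\tau$ for all large $n$. □
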